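\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{\textbf{Portfolio Aggregation in Quantile Factor Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a quantile factor model for individual stocks also holds for their long-only portfolios. With three or more independent errors having bounded densities, this happens if and only if each error is a scale mixture of one explicit law. The condition remains necessary under weak cross-sectional dependence. At the median it is symmetry, and at a level $\tau<1/2$ it excludes a finite moment of order $1/(1-\tau)$. The levels at which portfolio quantiles are linear in the weights, if there are any, form an arithmetic progression unless returns are Cauchy.
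\end{abstract}

\section{Introduction}

Much of the use of factor models in finance concerns portfolios. A model for the conditional mean of individual returns holds for every portfolio, with the same factor returns and with averaged betas. One can therefore move freely between the sorted portfolios of Fama and French (1993) and the stock-level regressions of Connor, Hagmann and Linton (2012). Ma, Linton and Gao (2017), hereafter MLG, replaced the mean in the latter model by a quantile. They required no moments of the errors, and they suggested the median version for investment strategies and the lower quantiles for Value-at-Risk. Estimation theory for quantile factor models has since been developed by Ando and Bai (2020), Chen, Dolado and Gonzalo (2021) and Liu (2026), among others. It does not seem to have been asked when such a model, assumed for single stocks, is true of their portfolios.

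Quantiles are not linear, but there are familiar cases in which the answer is positive. These include comonotone errors, independent symmetric errors at the median, and independent copies of a strictly stable variable; see Ibragimov (2009) on Value-at-Risk for stable laws. The converse results in the risk literature concern all levels at once. Imamura and Kato (2025) showed that integrable risks whose quantiles are subadditive at every level are comonotone, and Mohammed (2025) replaced integrability by one-sidedness. Chen, Embrechts and Wang (2025) and Chen, Lin and Wang (2026) studied superadditivity at every level. A quantile factor model, however, is specified at one level. The closest result we know for one level is due to Burdick (1972): if $V_1,V_2$ are iid with a fractional moment and $P(V_1+aV_2>0)=1/2$ for all real $a$, then $V_1$ is symmetric. This hypothesis involves short positions, and so it has no counterpart away from the median. In this paper we solve the long-only problem at every level. There are four contributions.

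First, we characterize the independent errors for which the model passes to portfolios. With three or more stocks, each error must be a scale mixture of a single variable $Z_\tau$, which is a random sign when $\tau=1/2$. The errors need not be identically distributed, and the density condition of MLG supplies all the regularity we need. The conclusion is false for two stocks. The law of $Z_\tau$ is known in noncommutative probability as an extremal Boolean stable law (Speicher and Woroudi, 1997; Arizmendi and Hasebe, 2016). Arizmendi, Hasebe and Kitagawa (2025, Section 6) used it to generalize symmetry in their study of free multiplicative convolution. What is new here is that a restriction on one quantile of ordinary sums forces this form.

Second, we allow for cross-sectional dependence. We treat industry clusters, as in Connor, Hagmann and Linton (2012), and mixing in an unknown order, as in Connor and Korajczyk (1993) and MLG. In the mixing case neither a density nor a moment is needed.

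Third, we obtain the exact restriction on the tails. If the model passes to portfolios at a level $\tau<1/2$, then the errors have an infinite moment of order $1/(1-\tau)$, and this order cannot be lowered. For $1\%$ Value-at-Risk the order is $100/99$. Thus the solutions are admitted by the moment-free approach of MLG, but by no theory that assumes a variance.

Fourth, we find all possible sets of levels at which portfolio quantiles are linear in the weights. Such a set is empty, or is the whole of an arithmetic progression within $(0,1)$, or is $(0,1)$. For example, linearity at $0.2$ and $0.5$ implies linearity at $0.8$. Two levels force Cauchy tails, but they do not force the Cauchy law.

Section 2 states the question, and Section 3 describes the error laws that answer it. Section 4 contains the characterization and shows that its conditions are needed. Section 5 considers several levels together. Section 6 draws the consequences for stock returns, and Section 7 concludes. Proofs are collected in the Appendix.

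\section{The model and aggregation}

We write $x_+=\max(x,0)$ and $\ii=\sqrt{-1}$. The letter $C$ denotes a standard Cauchy variable, independent of all others. For $\tau\in(0,1)$, we call a random variable $V$ \emph{$\tau$-centred} if zero is a $\tau^{\text{th}}$ quantile of $V$, that is,
\[
P(V<0)\leq\tau\leq P(V\leq0).
\]
By the portmanteau theorem, this property is preserved under convergence in distribution. The variable $C_\tau=C+\cot\pi\tau$ is $\tau$-centred.

The model of MLG for the excess return on stock $i$ at time $t$ is
\begin{equation}
y_{it}=f_{ut}+\sum\nolimits_{j=1}^{J}g_{j}(X_{ji})f_{jt}+\varepsilon_{it},\label{model}
\end{equation}
where $X_{ji}$ are characteristics, $g_j$ are the beta functions, $f_{ut},f_{jt}$ are factor returns, and $\varepsilon_{it}$ is $\tau$-centred. All probabilities and assumptions below are conditional on the factor returns and on the characteristics of all stocks. We fix $t$ and write $y_i,\varepsilon_i$ for $y_{it},\varepsilon_{it}$.

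A long-only portfolio has finitely many positive weights $w_i$, which sum to one. Its return is
\begin{equation}
\sum\nolimits_i w_iy_{i}=f_{ut}+\sum\nolimits_{j=1}^{J}\Big\{\sum\nolimits_i w_ig_{j}(X_{ji})\Big\}f_{jt}+\sum\nolimits_i w_i\varepsilon_{i}.\label{port}
\end{equation}
If each $g_j$ is continuous on an interval, the set of possible beta vectors is a box. The portfolio then has the betas of a single stock with suitable characteristics, and the model assigns a quantile to that stock. We ask whether this quantile is right for the portfolio.

\medskip
\textsc{Definition}. \emph{A family of random variables \textbf{aggregates at $\tau$} if each of its finite linear combinations with nonnegative coefficients is $\tau$-centred. Model (\ref{model}) aggregates if $\{\varepsilon_i\}$ does.}
\medskip

We call these combinations of the $\varepsilon_i$ \emph{portfolio errors}. Negative weights have to be excluded when $\tau\neq1/2$, since a continuous variable and its negative cannot both be $\tau$-centred.

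\section{A class of error distributions}

Let $\alpha=1/\max(\tau,1-\tau)\in(1,2]$, and for $0<\phi<\pi$ let
\[
\kappa_\phi(s)=\frac{\sin\phi}{1+2s\cos\phi+s^2},\qquad s\geq0.
\]
For $\tau<1/2$, put $\theta=\pi\tau/(1-\tau)$ and define the law of $Z_\tau$ by
\begin{equation}
P(Z_\tau=1)=1-\tau,\qquad P(Z_\tau<-x)=\frac{1-\tau}{\pi}\int_0^{x^{-\alpha}}\kappa_\theta(s)\,ds,\quad x>0.\label{Z}
\end{equation}
Since $\int_0^\infty\kappa_\theta=\theta$, the negative part has mass $\tau$. Let $Z_{1/2}=\pm1$ with equal probabilities, and let $Z_\tau=-Z_{1-\tau}$ for $\tau>1/2$. We call $V$ \emph{$\tau$-symmetric} if it has the law of $SZ_\tau$ for some $S\geq0$ independent of $Z_\tau$. Such a variable is $\tau$-centred, and $1/2$-symmetry is ordinary symmetry.

We use the Mellin transforms of the two halves of a distribution (see Zolotarev, 1986),
\[
M_V^{\pm}(\xi)=E\{|V|^{\ii\xi}I(\pm V>0)\},\qquad\xi\in\R,
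\]
which together determine the law of $V$. Define
\[
D_V(\xi)=\sinh(\pi\tau\xi)M_V^+(\xi)-\sinh\{\pi(1-\tau)\xi\}M_V^-(\xi).
\]

\begin{proposition}\label{P:class}
The following statements are equivalent:
\begin{enumerate}
\item[(a)] $V$ is $\tau$-symmetric;
\item[(b)] $D_V(\xi)=0$ for all $\xi>0$;
\item[(c)] $P(V+hC_\tau\leq0)=\tau$ for all $h>0$.
\end{enumerate}
Moreover, a linear combination of independent $\tau$-symmetric variables with nonnegative coefficients is $\tau$-symmetric.
\end{proposition}

Differentiating (c) in $h$ shows that $E\{z/(z-V)\}$ is real along a ray of the complex plane. This is the type of condition considered by Arizmendi, Hasebe and Kitagawa (2025), and we do not claim its connection with $Z_\tau$ as new. The next proposition shows that the upper part of a $\tau$-symmetric law determines the lower part and makes it heavy.

\begin{proposition}\label{P:tail}
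Let $V$ be $\tau$-symmetric and not almost surely zero. If $E|V|<\infty$, then $EV=0$. If $\tau<1/2$, then
\begin{equation}
P(V<-x)=\frac1\pi E\int_0^{(V_+/x)^\alpha}\kappa_\theta(s)\,ds,\qquad x>0,\label{tail}
\end{equation}
and
\[
\lim_{x\to\infty}x^{\alpha}P(V<-x)=\frac{\sin\theta}{\pi}EV_+^\alpha\in(0,\infty].
\]
Hence $E|V|^\alpha=\infty$ whenever $\tau\neq1/2$. If $\tau\leq1/3$, then $x^\alpha P(V<-x)$ is nondecreasing on $(0,\infty)$.
\end{proposition}

\section{Aggregation theory for the model}

We use the following conditions, in different combinations.

\begin{enumerate}
\item[(C1)] $P(\varepsilon_i=0)=0$ for every $i$.
\item[(C2)] For every $i$ there is a real $p_i\neq0$, of either sign, with $E|\varepsilon_i|^{p_i}<\infty$.
\item[(C3)] The stocks can be divided into three or more nonempty clusters whose error vectors are independent.
\item[(C4)] There are infinitely many stocks. For some indices $l_1<l_2<\cdots$ and constants $s_k>0$, the sequence $\log|\varepsilon_{l_k}/s_k|$ is tight and, for every $n$, as $k\to\infty$,
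\[
\sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(\varepsilon_1,\ldots,\varepsilon_n),\ B\in\sigma(\varepsilon_{l_k})\}\to0.
\]
\end{enumerate}

A bounded density gives (C1), and it gives (C2) with $p_i=-1/2$. These conditions therefore hold for the Lipschitz densities assumed by MLG, and they place no restriction on the tails. Condition (C3) allows any dependence within clusters. Condition (C4) holds for a tight infinite sequence of errors that has uniformly bounded densities and is strongly mixing in some order. Some limit on dependence is needed, since $\tau$-centred comonotone errors aggregate whatever their laws.

\begin{theorem}\label{T:ind}
Let $\varepsilon_1,\ldots,\varepsilon_N$ be independent, with $N\geq3$, and let (C1) and (C2) hold. Then model (\ref{model}) aggregates if and only if every $\varepsilon_i$ is $\tau$-symmetric.
\end{theorem}

The next theorem covers dependent errors.

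\begin{theorem}\label{T:dep}
Let either (C1)--(C3) hold, or (C1) and (C4). Then model (\ref{model}) aggregates if and only if every portfolio error is $\tau$-symmetric. Under (C1)--(C3), it is enough that this hold for the portfolios within each cluster. In particular, in either case aggregation has the following consequences:
\begin{enumerate}
\item[(i)] if $\tau=1/2$, every $\varepsilon_i$ is symmetric;
\item[(ii)] if $\tau\neq1/2$, then $E|\varepsilon_i|^\alpha=\infty$ for every $i$;
\item[(iii)] every integrable $\varepsilon_i$ has mean zero.
\end{enumerate}
\end{theorem}

\textbf{Remark 1:} The order in (ii) is sharp. There is a strictly stable law of index $\alpha$ with mass $\tau$ on the negative half-line (Zolotarev, 1986). It has a smooth positive density and finite moments of all positive orders below $\alpha$. Independent copies aggregate at $\tau$ by stability. By Theorem \ref{T:ind}, one may also combine strictly stable errors of different indices, provided that each has mass $\tau$ below zero.

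\medskip
With light tails, the failure of aggregation is uniform and appears already in portfolios of three nearly independent stocks.

\begin{corollary}\label{C:gap}
For $\tau\neq1/2$ and $B<\infty$, there is $\eta>0$ with the following property. Suppose that $\varepsilon_1,\varepsilon_2,\varepsilon_3$ have densities bounded by $B$, that $E|\varepsilon_i|^\alpha\leq B$, and that their joint distribution function is uniformly within $\eta$ of the product of its marginals. Then some long-only portfolio satisfies $|P(\sum_{i=1}^3w_i\varepsilon_i\leq0)-\tau|\geq\eta$.
\end{corollary}

Neither the requirement $N\geq3$ nor Condition (C2) can be removed from Theorem \ref{T:ind}.

\begin{proposition}\label{P:sharp}
(i) For every $\tau\neq1/2$, there are two iid errors that aggregate at $\tau$ and have a positive Lipschitz density with sub-Gaussian tails.

(ii) For every finite $N$, there are $N$ iid errors with a density that aggregate at $1/2$ and are not symmetric.
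\end{proposition}

\textbf{Remark 2:} The proof explains the number three. Aggregation of a pair gives one relation between the ratios $M^-/M^+$ of its members, and this relation has many solutions. A third stock forces all portfolios of the first two to share the same ratio. A beta integral over the weight of these portfolios then gives the equation $r(2\xi)=r(\xi)^2$ for a transform $r$ of that ratio, which determines it near $\xi=0$. Under (C2) we reach all $\xi$ by analytic continuation. Under (C4) we do so by repeatedly doubling the size of the portfolio.

\section{Aggregation at several quantile levels}

The betas and factor returns in (\ref{model}) depend on $\tau$, and the model is usually fitted at several levels. Let $\T$ be the set of $\tau\in(0,1)$ for which there are numbers $q_i(\tau)$ such that $\{y_i-q_i(\tau)\}$ aggregates at $\tau$. Thus $\T$ consists of the levels at which portfolio quantiles are linear in the weights. It contains every level at which an aggregating factor model holds.

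\begin{theorem}\label{T:levels}
Let the returns $y_i$ have uniformly bounded densities. Suppose that they satisfy (C3), or that they form a tight infinite sequence which is strongly mixing in some order.
\begin{enumerate}
\item[(i)] Either $\T$ is empty, or $\T=(\tau_1+\delta\Z)\cap(0,1)$ for some $\tau_1\in(0,1)$ and $\delta>0$, or $\T=(0,1)$.
\item[(ii)] If $\T$ has at least two points, there are $\mu_i\in\R$ and $c_i>0$ such that
\[
q_i(\tau)=\mu_i-c_i\cot\pi\tau\quad\text{for all }\tau\in\T,
\]
and both $xP(y_i>x)$ and $xP(y_i<-x)$ tend to $c_i/\pi$ as $x\to\infty$. In this case $\T=(0,1)$ if and only if every long-only portfolio return is Cauchy with location $\sum_iw_i\mu_i$ and scale $\sum_iw_ic_i$.
\item[(iii)] Every set listed in (i) occurs for some iid returns with a bounded density.
\end{enumerate}
\end{theorem}

\textbf{Remark 3:} A single level is the case $\delta=1$. For a progression that contains $\tau_1$ and $\tau_1+\delta<1$, an example in (iii) is given by the distribution function
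\begin{equation}
F(x)=\sigma+b\,(\sin\pi\sigma)^{1/\delta}\sin\frac{\pi(\sigma-\tau_1)}{\delta},\qquad\sigma=\frac12+\frac{\arctan x}{\pi},\label{F}
\end{equation}
with $0<b<\delta/\pi$. It follows that no finite set of rational levels characterizes the Cauchy law. Three levels whose two gaps have an irrational ratio do characterize it.

\section{Application}

We now interpret the results for stock returns, under the conditions of Theorem \ref{T:levels}. Suppose first that (\ref{model}) holds at $\tau=0.01$, and that (\ref{port}) is used to compute the conditional Value-at-Risk of portfolios. If the computed figures are all correct, then Theorem \ref{T:dep} and Proposition \ref{P:tail} give, for every stock and every $x>0$,
\[
P(\varepsilon_i<-2x\mid\varepsilon_i<-x)\geq2^{-100/99}>0.496.
\]
Nearly half of the breaches that exceed any given size must exceed twice that size.

MLG fit their model at $\tau=0.2$, $0.5$ and $0.8$. If returns have finite conditional means, at most one of these three models can aggregate, by Theorem \ref{T:levels}(ii). That one is then also a model for the mean, of the form studied by Connor, Hagmann and Linton (2012), by Theorem \ref{T:dep}(iii). If returns have finite conditional variances, only the median model can aggregate, and only when the errors are symmetric.

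The same theorems apply to weighted sums over days of the errors of one stock. In passing from daily to monthly log returns with iid errors, only equal weights occur. The moment restriction survives in this case, as a consequence of classical fluctuation theory.

\begin{proposition}\label{P:equal}
Let $\varepsilon_1,\varepsilon_2,\ldots$ be iid with a continuous distribution, and let $\tau\neq1/2$. If $\varepsilon_1+\cdots+\varepsilon_n$ is $\tau$-centred for every $n$, then $E|\varepsilon_1|^\alpha=\infty$.
\end{proposition}

\section{Conclusions and discussion}

A quantile factor model restricts each error distribution at one point. Requiring it to hold for portfolios determines one side of each distribution from the other. For independent errors this requirement can be examined without forming portfolios. Under the conditions of Theorem \ref{T:ind}, Proposition \ref{P:class}(c) shows that aggregation is equivalent to
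\[
E\arctan(\varepsilon_i/h+\cot\pi\tau)=\pi(1/2-\tau)\qquad\text{for all }i\text{ and all }h>0.
\]
These moment functions are smooth and bounded, so they could be the basis of a specification test that needs no moments of the returns. We have not developed the distribution theory for such a test with estimated betas and factors. We have also not described all laws that aggregate under equal weights alone, or the joint laws of dependent errors whose portfolios are all $\tau$-symmetric.

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}

The functions $M_V^\pm$ are continuous and $D_V(-\xi)=-\overline{D_V(\xi)}$. Hence $D_V$ vanishes on $\R$ as soon as it vanishes on a dense subset of $(0,\infty)$. We use Euler's integral
\begin{equation}
\frac1\pi\int_0^\infty s^{\nu}\kappa_\phi(s)\,ds=\frac{\sin\phi\nu}{\sin\pi\nu},\qquad0<\phi<\pi,\quad|\mathrm{Re}\,\nu|<1.\label{euler}
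\end{equation}

\subsection{Proofs of Propositions \ref{P:class} and \ref{P:tail}}

\begin{lemma}\label{L:pair}
Let $V$ and $W$ be independent, with $P(W=0)=0$ and $P(W<0)=\tau$.
\begin{enumerate}
\item[(i)] $V+aW$ is $\tau$-centred for every $a>0$ if and only if
\begin{equation}
M_V^+(\xi)\overline{M_W^-(\xi)}=M_V^-(\xi)\overline{M_W^+(\xi)}\label{pair}
\end{equation}
for all $\xi>0$.
\item[(ii)] Let $\xi>0$ and $D_W(\xi)=0$. Then $D_V(\xi)=0$ implies (\ref{pair}) at $\xi$. The converse holds if $M_W^+(\xi)$ and $M_W^-(\xi)$ are not both zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu_1$ and $\nu_2$ be the distributions of $\log|V/W|$ restricted to the events $\{V>0,W<0\}$ and $\{V<0,W>0\}$. Their Fourier transforms are the two sides of (\ref{pair}). For all but countably many $a>0$, we have $P(V+aW=0)=0$ and
\[
P(V+aW<0)-\tau=\nu_2(\log a,\infty)-\nu_1(\log a,\infty).
\]
So $V+aW$ is $\tau$-centred for all these $a$ if and only if $\nu_1=\nu_2$. The remaining $a$ follow by taking limits. This proves (i).

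For (ii), write $M_W^-(\xi)=kM_W^+(\xi)$ with the real number $k=\sinh(\pi\tau\xi)/\sinh\{\pi(1-\tau)\xi\}$. Then (\ref{pair}) is equivalent to $D_V(\xi)\overline{M_W^+(\xi)}=0$, and $M_W^+(\xi)$ vanishes only if $M_W^-(\xi)$ does too.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:class}]
Replacing $(V,\tau)$ by $(-V,1-\tau)$ if necessary, we take $\tau\leq1/2$. We have $M^+_{Z_\tau}=1-\tau$ and
\[
M^-_{Z_\tau}(\xi)=(1-\tau)\frac{\sinh(\pi\tau\xi)}{\sinh\{\pi(1-\tau)\xi\}}.
\]
This is clear for $\tau=1/2$, and otherwise follows from (\ref{Z}) and (\ref{euler}) with $\nu=-\ii\xi/\alpha$. Since $M^\pm_{SZ_\tau}=M_S^+M^\pm_{Z_\tau}$, (a) implies (b).

Suppose (b) holds. Dividing by $\xi$ and letting $\xi\to0$ gives $P(V>0)=(1-\tau)P(V\neq0)$. We may therefore define a law for $S$ by $P(S=0)=P(V=0)$ and $P(S\in A)=P(V\in A)/(1-\tau)$ for $A\subset(0,\infty)$. Then $V$ and $SZ_\tau$ have the same $M^+$. Both satisfy (b), so they have the same $M^-$, and (a) follows.

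The variable $W=C_\tau\sin\pi\tau$ has density $\pi^{-1}\kappa_{\pi(1-\tau)}(x)$ for $x>0$ and $\pi^{-1}\kappa_{\pi\tau}(|x|)$ for $x<0$. By (\ref{euler}),
\[
M_W^+(\xi)=\frac{\sinh\{\pi(1-\tau)\xi\}}{\sinh\pi\xi}\neq0,\qquad M_W^-(\xi)=\frac{\sinh(\pi\tau\xi)}{\sinh\pi\xi},
\]
so that $D_W=0$. Since $V+aW$ has a density, Lemma \ref{L:pair} shows that (b) and (c) are equivalent.

Finally, let $V$ and $V'$ be independent and $\tau$-symmetric, and put $W=V'+hC_\tau$. If $C_\tau'$ is an independent copy of $C_\tau$, then $hC_\tau+h'C_\tau'$ has the law of $(h+h')C_\tau$. Hence $W$ satisfies (c), and so (b). It has a density, and $P(W<0)=\tau$. By Lemma \ref{L:pair}, $V+W$ is $\tau$-centred. As $h>0$ is arbitrary, $V+V'$ satisfies (c). Multiplication by a nonnegative constant clearly preserves (a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:tail}]
For $\tau<1/2$, (\ref{euler}) with $\nu=-1/\alpha$ gives $E(-Z_\tau)_+=1-\tau$. So $EZ_\tau=0$ for every $\tau$, which proves the first claim. Formula (\ref{tail}) follows from (\ref{Z}) by conditioning on $S$, because $E\varphi(V_+)=(1-\tau)E\varphi(S)$ for nonnegative $\varphi$ with $\varphi(0)=0$.

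Let $\bar\kappa(s)$ be the average of $\kappa_\theta$ over $[0,s]$. Then (\ref{tail}) reads
\[
x^\alpha P(V<-x)=\pi^{-1}E\big[V_+^\alpha\,\bar\kappa\{(V_+/x)^\alpha\}\big].
\]
The function $\bar\kappa$ is bounded and tends to $\sin\theta$ at zero. The limit follows by dominated convergence if $EV_+^\alpha<\infty$, and by Fatou's lemma otherwise. It implies $E|V|^\alpha=\infty$, and the case $\tau>1/2$ follows by changing sign. If $\tau\leq1/3$, then $\cos\theta\geq0$, so $\kappa_\theta$ and $\bar\kappa$ are decreasing. This gives the last claim.
\end{proof}

\subsection{Proofs of Theorems \ref{T:ind} and \ref{T:dep} and Corollary \ref{C:gap}}

Complex powers take their principal values, and we set $0^{\ii\xi}=0$. Define
\begin{align*}
m_V(\xi)&=E(-\ii V)^{\ii\xi}=e^{\pi\xi/2}M_V^+(\xi)+e^{-\pi\xi/2}M_V^-(\xi),\\
n_V(\xi)&=E(\ii V)^{\ii\xi}=e^{-\pi\xi/2}M_V^+(\xi)+e^{\pi\xi/2}M_V^-(\xi).
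\end{align*}
For $\xi>0$, the linear map from $(M_V^+,M_V^-)$ to $(m_V,n_V)$ is invertible. With $\gamma=\pi(1-2\tau)$, direct calculation gives
\begin{equation}
m_V(\xi)-e^{\gamma\xi}n_V(\xi)=2e^{\gamma\xi/2}D_V(\xi).\label{mnD}
\end{equation}
The next lemma relates these transforms to sums. It holds with no condition on the distributions.

\begin{lemma}\label{L:beta}
Let $U$ and $V$ be independent. For $\xi>0$ and $\lambda=e^{\pi/\xi}$,
\[
\int_0^\infty\big\{m_{U+\lambda^2aV}(2\xi)-2m_{U+\lambda aV}(2\xi)+m_{U+aV}(2\xi)\big\}\frac{da}{a^{1+\ii\xi}}
=\frac{4\Gamma(-\ii\xi)^2}{\Gamma(-2\ii\xi)}\,m_U(\xi)m_V(\xi).
\]
The same identity holds with $n$ in place of $m$. The constant on the right is finite and nonzero.
\end{lemma}

\begin{proof}
Let $z_1,z_2$ be nonzero and purely imaginary. For $0<u<1/2$,
\begin{equation}
\int_0^\infty a^{u-1}(z_1+az_2)^{-2u}da=\frac{\Gamma(u)^2}{\Gamma(2u)}z_1^{-u}z_2^{-u}.\label{beta}
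\end{equation}
To see this, note that it is the beta integral when $z_1,z_2$ are positive, and so holds by analyticity when they have positive real parts. Apply it to $z_1+\epsilon$ and $z_2+\epsilon$, and let $\epsilon\downarrow0$. The integrands are dominated by the integrable function $a^{u-1}|z_1+az_2|^{-2u}$.

Now put
\[
\Psi_u(a)=(z_1+\lambda^2az_2)^{-2u}-(1+\lambda^{-2u})(z_1+\lambda az_2)^{-2u}+\lambda^{-2u}(z_1+az_2)^{-2u}.
\]
Three applications of (\ref{beta}) give
\begin{equation}
\int_0^\infty a^{u-1}\Psi_u(a)\,da=-\lambda^{-u}(1-\lambda^{-u})^2\frac{\Gamma(u)^2}{\Gamma(2u)}z_1^{-u}z_2^{-u}.\label{beta2}
\end{equation}
The leading terms of $\Psi_u$ cancel at both ends. Locally uniformly in complex $u$, we have $\Psi_u(a)=O(a)$ as $a\to0$ and $\Psi_u(a)=O(a^{-2\mathrm{Re}\,u-1})$ as $a\to\infty$. There are at most three interior singularities, and they are integrable when $\mathrm{Re}\,u<1/2$. Thus the left side of (\ref{beta2}) is analytic for $-1<\mathrm{Re}\,u<1/2$. So is the right side, whose singularity at zero is removable. Hence (\ref{beta2}) holds at $u=-\ii\xi$. There $\lambda^{-u}=-1$, and we obtain
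\[
\int_0^\infty\big\{(z_1+\lambda^2az_2)^{2\ii\xi}-2(z_1+\lambda az_2)^{2\ii\xi}+(z_1+az_2)^{2\ii\xi}\big\}\frac{da}{a^{1+\ii\xi}}=\frac{4\Gamma(-\ii\xi)^2}{\Gamma(-2\ii\xi)}z_1^{\ii\xi}z_2^{\ii\xi}.
\]
If $z_1z_2=0$, the integrand and the right side both vanish, since $\lambda^{2\ii\xi}=1$. Otherwise, the substitution $a\mapsto a|z_1/z_2|$ shows that the integral of the absolute value depends only on the signs of $\mathrm{Im}\,z_1$ and $\mathrm{Im}\,z_2$. It is therefore bounded. We set $(z_1,z_2)=\mp\ii(U,V)$ and take expectations by Fubini's theorem.
\end{proof}

\begin{lemma}\label{L:double}
Let $U,V,W$ be independent and aggregate at $\tau$, with $P(W=0)=0$. Let $\xi>0$, and suppose that $M_W^+(2\xi)$ and $M_W^-(2\xi)$ are not both zero. Then there are complex numbers $(A,B)\neq(0,0)$ such that
\begin{align}
A\,m_R(2\xi)&=B\,n_R(2\xi)\quad\text{for }R=U,\ R=V\text{ and }R=U+aV,\ a>0,\label{d1}\\
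A\,m_U(\xi)m_V(\xi)&=B\,n_U(\xi)n_V(\xi).\label{d2}
\end{align}
\end{lemma}

\begin{proof}
Apply Lemma \ref{L:pair}(i) to $R$ and $W$. At the point $2\xi$ it gives a nontrivial linear relation between $M_R^+(2\xi)$ and $M_R^-(2\xi)$, with coefficients that do not depend on $R$. Written in terms of $m_R$ and $n_R$, this is (\ref{d1}). Next, subtract $B$ times the identity of Lemma \ref{L:beta} for $n$ from $A$ times the identity for $m$. The integrand vanishes by (\ref{d1}), and (\ref{d2}) follows.
\end{proof}

\begin{lemma}\label{L:local}
Let $U,V,W$ be independent, have no atom at zero, and aggregate at $\tau$. Then $D_U=0$ on $[0,\xi_0]$ for some $\xi_0>0$.
\end{lemma}

\begin{proof}
By continuity, we can choose $\xi_0$ so that $n_U$, $n_V$ and $M_W^+$ have no zero in $[0,\xi_0]$. Put $r_U=m_U/n_U$ and $r_V=m_V/n_V$. Lemma \ref{L:double} applies when $0<2\xi\leq\xi_0$, and $A\neq0$ because $n_U(2\xi)\neq0$. Hence
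\[
r_U(2\xi)=r_V(2\xi)=B/A=r_U(\xi)r_V(\xi).
\]
So $r_U$ and $r_V$ equal a common function $r$ on $(0,\xi_0]$, and $r(2\xi)=r(\xi)^2$. Since $M_U^+(0)-M_U^-(0)=1-2\tau$ and $n_U(0)=1$, we have as $\xi\to0$
\[
r(\xi)-1=\frac{2\sinh(\pi\xi/2)\{M_U^+(\xi)-M_U^-(\xi)\}}{n_U(\xi)}=\gamma\xi+o(\xi).
\]
Therefore $r(\xi)=\lim_{k\to\infty}r(2^{-k}\xi)^{2^k}=e^{\gamma\xi}$ on $(0,\xi_0]$. The result follows from (\ref{mnD}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:ind}, and of Theorem \ref{T:dep} under (C1)--(C3)]
Theorem \ref{T:ind} is the case of clusters of size one. Every portfolio error is a sum of independent portfolio errors from single clusters. If the latter are $\tau$-symmetric, then so is the sum, by Proposition \ref{P:class}, and the model aggregates.

Conversely, suppose that the model aggregates. Fix $i$, and choose one stock from each of two other clusters. By Lemma \ref{L:local}, $D_{\varepsilon_i}$ vanishes on an interval. By (C2), $M^\pm_{\varepsilon_i}$ extend continuously to the closed strip in which $-\mathrm{Im}\,\xi$ lies between $0$ and $p_i$, and they are analytic in its interior. A function of this kind that vanishes on a real interval vanishes identically, by Schwarz reflection and the identity theorem. Thus $D_{\varepsilon_i}=0$ on $\R$. For the same reason $M^+_{\varepsilon_i}$, which equals $1-\tau$ at zero, is nonzero on a dense subset of $\R$.

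Let $V$ be a portfolio error from one cluster, and let $W=\varepsilon_i$ belong to another. Lemma \ref{L:pair} gives $D_V=0$ on a dense subset of $(0,\infty)$. So $V$ is $\tau$-symmetric. Statements (i)--(iii) follow from the definition of $Z_{1/2}$ and Proposition \ref{P:tail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:dep} under (C1) and (C4)]
Only necessity needs proof. Passing to a subsequence, we may assume that $\varepsilon_{l_k}/s_k$ converges in distribution to a variable $Y$ with $P(Y=0)=0$. Let $Y_1,Y_2,\ldots$ be iid copies of $Y$, independent of the errors.

We first show that $V+\sum_{j=1}^na_jY_j$ is $\tau$-centred for every portfolio error $V$ and all $a_j\geq0$. For $n=0$ this is the hypothesis. If it holds for $n$, apply it to the portfolio error $V+a_{n+1}\varepsilon_{l_k}/s_k$. By (C4) this converges in distribution to $V+a_{n+1}Y_{n+1}$, and it is independent of $Y_1,\ldots,Y_n$. The claim for $n+1$ follows. In particular, $\{Y_j\}$ aggregates at $\tau$.

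Let $\mathcal P$ be the set of laws of finite nonnegative combinations of the $Y_j$ that have no atom at zero. Any independent variables with laws in $\mathcal P$ aggregate. Let $\Xi$ be the set of $\xi>0$ for which some $W$ with law in $\mathcal P$ satisfies
\begin{equation}
n_W(\xi)\neq0\quad\text{and}\quad D_W(\xi)=0.\label{good}
\end{equation}
By Lemma \ref{L:local} applied to $Y_1,Y_2,Y_3$, the set $\Xi$ contains all small $\xi>0$.

Suppose $\xi\in\Xi$, and let $U,U'$ be independent copies of a variable satisfying (\ref{good}). By Lemma \ref{L:beta}, $n_{U+aU'}(2\xi)\neq0$ for a set of $a$ of positive measure. For all but countably many $a$, the variable $U+aU'$ has no atom at zero. Choose $a$ with both properties, and let $W$ be an independent copy of $U+aU'$. Lemma \ref{L:double} applies to $U,U',W$. By (\ref{mnD}), $m_U(\xi)=e^{\gamma\xi}n_U(\xi)$, so (\ref{d2}) gives $B=Ae^{2\gamma\xi}$ and hence $A\neq0$. Then (\ref{d1}) gives $m_W(2\xi)=e^{2\gamma\xi}n_W(2\xi)$, that is, $D_W(2\xi)=0$. Thus $2\xi\in\Xi$, and it follows that $\Xi=(0,\infty)$.

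Finally, let $V$ be a portfolio error and $\xi>0$. Choose a combination $W$ of the $Y_j$ with law in $\mathcal P$ that satisfies (\ref{good}). We have shown that $V+aW$ is $\tau$-centred for all $a>0$, so Lemma \ref{L:pair} gives $D_V(\xi)=0$. Hence $V$ is $\tau$-symmetric, and (i)--(iii) follow as before.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:gap}]
Otherwise there is a counterexample for each $\eta=1/n$. These triples are tight, so a subsequence converges in distribution. The limit has independent components, with densities and $\alpha^{\text{th}}$ absolute moments bounded by $B$. Each of its long-only portfolios has a continuous distribution, and hence is nonpositive with probability exactly $\tau$. This contradicts Theorem \ref{T:dep}(ii).
\end{proof}

\subsection{Proof of Theorem \ref{T:levels}}

\begin{lemma}\label{L:harm}
Let $\tau_1<\tau_2$ and $q_1<q_2$, and let $V-q_k$ be $\tau_k$-symmetric for $k=1,2$. Put $d=\tau_2-\tau_1$, and define $\mu$ and $c>0$ by $q_k=\mu-c\cot\pi\tau_k$. There is a closed subgroup $G$ of $\R$, containing $d$, such that for $\tau\in(0,1)$ and $q\in\R$,
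\[
V-q\text{ is $\tau$-symmetric}\iff\tau\in\tau_1+G\ \text{ and }\ q=\mu-c\cot\pi\tau.
\]
We have $G=\R$ if and only if $V$ has the law of $\mu+cC$. In all cases,
\[
P(V\leq x)=P(\mu+cC\leq x)+O(|x|^{-1/d})\quad\text{as }|x|\to\infty.
\]
\end{lemma}

\begin{proof}
The function $H(x,h)=P(V+hC\leq x)$ is the Poisson integral of the distribution function of $V$, so it is harmonic for $h>0$. By Proposition \ref{P:class}(c), $V-q$ is $\tau$-symmetric if and only if
\begin{equation}
H(q-h\cot\pi\tau,h)=\tau\quad\text{for all }h>0.\label{ray}
\end{equation}
Introduce polar coordinates about the point $(\mu,-c)$ by $x=\mu-r\cos\pi\sigma$ and $h=r\sin\pi\sigma-c$, where $0<\sigma<1$. Then
\begin{equation}
-\cot\pi\sigma=\frac{x-\mu}{h+c},\label{sigma}
\end{equation}
so $\sigma$ is the function $H$ that corresponds to the law of $\mu+cC$. The difference $\Delta=H-\sigma$ is harmonic, and $|\Delta|\leq1$. By (\ref{ray}), it vanishes on the rays $\sigma=\tau_1$ and $\sigma=\tau_2$.

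Choose $R$ so large that the sector $\{r\geq R,\ \tau_1\leq\sigma\leq\tau_2\}$ lies in $\{h>0\}$. For $k\geq1$ and $r\geq R$, let
\[
\beta_k(r)=\frac2d\int_{\tau_1}^{\tau_2}\Delta(r,\sigma)\sin\frac{k\pi(\sigma-\tau_1)}{d}\,d\sigma.
\]
Laplace's equation reads $r\partial_r(r\partial_r\Delta)+\pi^{-2}\partial_\sigma^2\Delta=0$. Two integrations by parts give $r(r\beta_k')'=(k/d)^2\beta_k$. Since $|\beta_k|\leq2$, it follows that $\beta_k(r)=b_k(R/r)^{k/d}$ with $|b_k|\leq2$. Hence, in the sector with $r>R$,
\begin{equation}
\Delta(r,\sigma)=\sum_{k\geq1}b_k(R/r)^{k/d}\sin\frac{k\pi(\sigma-\tau_1)}{d}.\label{series}
\end{equation}
The series is harmonic on the whole of the connected set $\{r>R,\ h>0\}$, so (\ref{series}) holds throughout that set. Letting $h\downarrow0$ gives the tail estimate at continuity points of the law of $V$, and hence at all large $|x|$.

Define
\[
G=\{s\in\R:ks/d\in\Z\text{ for every }k\text{ with }b_k\neq0\}.
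\]
This is a closed subgroup containing $d$. It equals $\R$ if and only if all $b_k$ vanish. This means that $\Delta\equiv0$, or equivalently that $V$ has the law of $\mu+cC$.

Let $\tau\in\tau_1+G$. By (\ref{series}), $\Delta$ vanishes on the ray $\sigma=\tau$ for large $r$. By real analyticity it vanishes on the whole part of that ray with $h>0$. This is (\ref{ray}) with $q=\mu-c\cot\pi\tau$.

Conversely, suppose that (\ref{ray}) holds. Along the ray $x=q-h\cot\pi\tau$, equation (\ref{sigma}) gives
\[
\cot\pi\tau-\cot\pi\sigma=\frac{q-\mu+c\cot\pi\tau}{h+c}.
\]
On the same ray, $\tau-\sigma=\Delta=O(h^{-1/d})=o(1/h)$ as $h\to\infty$, because $d<1$. Hence $q=\mu-c\cot\pi\tau$, and the ray is $\sigma=\tau$. On it, (\ref{series}) is a power series in $(R/r)^{1/d}$ that vanishes for all large $r$. All its coefficients are therefore zero, which means that $\tau-\tau_1\in G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:levels}]
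For $\tau\in\T$, the errors $y_i-q_i(\tau)$ satisfy the conditions of Theorem \ref{T:dep}. In the mixing case this is because tightness bounds the quantiles $q_i(\tau)$, while the density bound controls the mass near zero.

Statement (i) is clear if $\T$ has at most one point. Let $\tau_1<\tau_2$ belong to $\T$. Then $q_i(\tau_1)<q_i(\tau_2)$, since $y_i$ has a density. Define $\mu_i$ and $c_i>0$ by $q_i(\tau_k)=\mu_i-c_i\cot\pi\tau_k$ for $k=1,2$. By Theorem \ref{T:dep}, Lemma \ref{L:harm} applies to each long-only portfolio return, with $\mu=\sum_iw_i\mu_i$ and $c=\sum_iw_ic_i$. Let $G_w$ be the resulting group, and let $G=\bigcap_wG_w$.

If $\tau\in\T$, then Theorem \ref{T:dep} and the lemma give $\tau\in\tau_1+G$ and $q_i(\tau)=\mu_i-c_i\cot\pi\tau$. If $\tau\in(\tau_1+G)\cap(0,1)$, the lemma shows that $\sum_iw_i(y_i-\mu_i+c_i\cot\pi\tau)$ is $\tau$-symmetric for every $w$, so $\tau\in\T$. Thus $\T=(\tau_1+G)\cap(0,1)$. A nonzero closed subgroup of $\R$ is $\delta\Z$ or $\R$, which proves (i). The remaining claims in (ii) follow from the lemma, since $1/d>1$.

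For (iii), consider first a progression with at least two points, and let $\tau_1$ and $\tau_1+\delta$ be two of them. The function (\ref{F}) satisfies
\[
\frac{dF}{d\sigma}=1+\frac{b\pi}{\delta}(\sin\pi\sigma)^{1/\delta-1}\sin\Big\{\pi\sigma+\frac{\pi(\sigma-\tau_1)}{\delta}\Big\}\in(0,2),
\]
so it is a distribution function with a bounded density. Take $\mu=0$ and $c=1$ in the coordinates above. The function $\sigma+br^{-1/\delta}\sin\{\pi(\sigma-\tau_1)/\delta\}$ is bounded and harmonic for $h>0$, and it has boundary values $F$. It is therefore the Poisson integral $H$ of $F$. So (\ref{ray}) holds at $\tau_1$ and $\tau_1+\delta$, with $q=-\cot\pi\tau$. Only $b_1$ is nonzero in (\ref{series}), and thus $G=\delta\Z$. By Theorem \ref{T:ind}, three or more iid returns with law $F$ have $\T=(\tau_1+\delta\Z)\cap(0,1)$.

The stable law of Remark 1 gives $\T=\{\tau\}$, because its finite mean excludes a second level by (ii). The exponential law gives $\T=\emptyset$, by Theorem \ref{T:dep}(i) and (ii). The Cauchy law gives $\T=(0,1)$.
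\end{proof}

\subsection{Proofs of Propositions \ref{P:sharp} and \ref{P:equal}}

\begin{proof}[Proof of Proposition \ref{P:sharp}]
(i) We may take $\tau<1/2$. Choose $b>1$ with $b+1/b=2(1-\tau)/\tau$. Let $S$ be the absolute value of a standard normal variable, whose density we denote by $\varphi$. Let $V$ be $S$ times an independent variable taking the values $1,-b,-1/b$ with probabilities $1-\tau,\tau/2,\tau/2$. The density of $V$ is $2(1-\tau)\varphi(x)$ for $x>0$ and $\tau\{\varphi(x/b)/b+b\varphi(bx)\}$ for $x<0$. The two pieces agree at zero, so the density is positive and Lipschitz. Moreover,
\[
M_V^+(\xi)\overline{M_V^-(\xi)}=\tau(1-\tau)\cos(\xi\log b)\,|M_S^+(\xi)|^2
\]
is real. By Lemma \ref{L:pair}(i), two independent copies of $V$ aggregate.

(ii) We use a band-limited perturbation, a device familiar from the study of higher-order correlations (Jaming and Kolountzakis, 2003). The Fourier transform of the density $\omega(u)=(1-\cos u)/(\pi u^2)$ vanishes outside $[-1,1]$. Fix $L>N$. Let $\log|\varepsilon_i|$ have density $\omega$, and let
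\[
P(\varepsilon_i>0\mid\log|\varepsilon_i|=u)=(1+\cos Lu)/2.
\]
This law is not symmetric. Expanding the product of the conditional sign probabilities gives
\[
E\,\mathrm{sgn}\Big(\sum_iw_i\varepsilon_i\Big)=\sum_{A\subset\{1,\ldots,N\}}\int_{\R^N}\chi_A(u)\prod_{i\in A}\cos(Lu_i)\prod_{i=1}^N\omega(u_i)\,du,
\]
where $\chi_A(u)=2^{-N}\sum_{s\in\{-1,1\}^N}\mathrm{sgn}(\sum_iw_is_ie^{u_i})\prod_{i\in A}s_i$. Replacing $s$ by $-s$ shows that $\chi_A=0$ when $|A|$ is even.

Let $|A|$ be odd. Write $u_i=u_i'+v$ with $u_1'=0$, and integrate first over $v$. The factor $\chi_A$ does not depend on $v$. The product of cosines is a trigonometric polynomial in $v$ whose frequencies are odd multiples of $L$. The function $v\mapsto\prod_i\omega(u_i'+v)$ is integrable, and its Fourier transform vanishes outside $[-N,N]$. So the integral is zero, and every portfolio error has median zero.
\end{proof}

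\begin{proof}[Proof of Proposition \ref{P:equal}]
Take $\tau<1/2$, and let $\Sigma_n=\varepsilon_1+\cdots+\varepsilon_n$, so that $P(\Sigma_n>0)=1/\alpha$. Suppose $E|\varepsilon_1|^\alpha<\infty$. The law of large numbers forces $E\varepsilon_1=0$. As $1<\alpha<2$, the theorem of Pyke and Root (1968) gives $E|\Sigma_n|^\alpha=o(n)$. By Doob's inequality, $E\max_{0\leq k\leq n}\Sigma_k=o(n^{1/\alpha})$.

Let $R_n$ be the number of strict ascending ladder epochs in $\{0,\ldots,n\}$, counting zero. By the identity of Sparre Andersen (Feller, 1971, Chapter XII),
\[
\sum_{n\geq0}s^nP(n\text{ is a ladder epoch})=\exp\sum_{n\geq1}\frac{s^n}{n}P(\Sigma_n>0)=(1-s)^{-1/\alpha}.
\]
Hence $ER_n\sim n^{1/\alpha}/\Gamma(1+1/\alpha)$. Let $L_1,L_2,\ldots>0$ be the increments of the ladder heights, so that $\max_{0\leq k\leq n}\Sigma_k=\sum_{j<R_n}L_j$. Now $R_n$ is a stopping time for the iid sequence of increments of ladder epochs and heights. Wald's identity gives
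\[
E\max_{0\leq k\leq n}\Sigma_k\geq E\sum_{j\leq R_n}\min(L_j,1)-1=ER_n\,E\min(L_1,1)-1.
\]
The right side is of exact order $n^{1/\alpha}$, a contradiction.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}\small
\item Ando, T. and Bai, J. (2020). Quantile co-movement in financial markets: a panel quantile model with unobserved heterogeneity. \emph{Journal of the American Statistical Association} 115, 266--279.
\item Arizmendi, O. and Hasebe, T. (2016). Classical scale mixtures of Boolean stable laws. \emph{Transactions of the American Mathematical Society} 368, 4873--4905.
\item Arizmendi, O., Hasebe, T. and Kitagawa, Y. (2025). Free multiplicative convolution with an arbitrary measure on the real line. arXiv:2503.14992.
\item Burdick, D. L. (1972). A note on symmetric random variables. \emph{Annals of Mathematical Statistics} 43, 2039--2040.
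\item Chen, L., Dolado, J. J. and Gonzalo, J. (2021). Quantile factor models. \emph{Econometrica} 89, 875--910.
\item Chen, Y., Embrechts, P. and Wang, R. (2025). An unexpected stochastic dominance: Pareto distributions, dependence, and diversification. \emph{Operations Research} 73, 1336--1344.
\item Chen, Y., Lin, L. and Wang, R. (2026). Universal Value-at-Risk superadditivity. arXiv:2606.22884.
\item Connor, G., Hagmann, M. and Linton, O. (2012). Efficient semiparametric estimation of the Fama--French model and extensions. \emph{Econometrica} 80, 713--754.
\item Connor, G. and Korajczyk, R. A. (1993). A test for the number of factors in an approximate factor model. \emph{Journal of Finance} 48, 1263--1291.
\item Fama, E. F. and French, K. R. (1993). Common risk factors in the returns on stocks and bonds. \emph{Journal of Financial Economics} 33, 3--56.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.
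\item Ibragimov, R. (2009). Portfolio diversification and value at risk under thick-tailedness. \emph{Quantitative Finance} 9, 565--580.
\item Imamura, Y. and Kato, T. (2025). A note on subadditivity of value at risks (VaRs): a new connection to comonotonicity. arXiv:2509.12558.
\item Jaming, P. and Kolountzakis, M. N. (2003). Reconstruction of functions from their triple correlations. \emph{New York Journal of Mathematics} 9, 149--164.
\item Liu, X. (2026). Approximate quantile factor models. arXiv:2610.33461.
\item Ma, S., Linton, O. and Gao, J. (2017). Estimation in semiparametric quantile factor models. arXiv:1708.09507.
\item Mohammed, N. (2025). VaR at its extremes: impossibilities and conditions for one-sided random variables. arXiv:2512.07787.
\item Pyke, R. and Root, D. (1968). On convergence in $r$-mean of normalized partial sums. \emph{Annals of Mathematical Statistics} 39, 379--381.
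\item Speicher, R. and Woroudi, R. (1997). Boolean convolution. \emph{Fields Institute Communications} 12, 267--279.
\item Zolotarev, V. M. (1986). \emph{One-dimensional Stable Distributions}. American Mathematical Society.
\end{list}

\end{document}
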